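\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Error Exponent of Precoded Polar Codes\\ as a Function of the List Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete binary-input memoryless channel of symmetric capacity $I\in(0,1)$ and a fixed rate $R\in(0,I)$, the best exponent $-\log P_e$ of precoded polar codes under successive decoding with list size $L<2^N$ is shown to be
$\Theta\bigl(\sqrt{Nk}\,2^{(t/2)\sqrt{\log_2(N/k)}}\bigr)$,
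where $N$ is the block length, $k=\log_2(2L)$, and $t=Q^{-1}(R/I)$.
The second-order terms that one code can attain at several list sizes are characterized by a boundary-crossing probability of Brownian motion.
An exponentially small error probability is obtained with an adaptive list whose mean size tends to one.
\end{abstract}

\section{Introduction}
Polar codes~\cite{Arikan2009} achieve the symmetric capacity $I(W)$ of a binary-input memoryless channel $W$ under successive cancellation (SC) decoding.
Ar\i kan and Telatar~\cite{AT} showed that at block length $N=2^n$ and rate $R<I(W)$ the block error probability $P_e$ is $o(2^{-N^\beta})$ for every $\beta<1/2$.
Tanaka and Mori~\cite{TM} made this bound depend on the rate:
\begin{equation}
\label{eq:TM}
P_e=o\Bigl(2^{-2^{(n+t'\sqrt n)/2}}\Bigr)\quad\text{for all } t'<Q^{-1}(R/I(W)),
\end{equation}
where $Q$ is the standard Gaussian tail function.
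The same second-order term was found by Hassani and Urbanke~\cite{HU}.
The four authors later extended it to larger kernels~\cite{HMTU}, and proved that on symmetric channels even optimal decoding of Ar\i kan's polar code does not improve it.

The usual way of lowering the error probability in practice is to combine SC list (SCL) decoding~\cite{TV} with a precoder.
The precoder may be a cyclic redundancy check~\cite{TV}, a set of dynamic frozen bits~\cite{TrM}, or a convolution, as in polarization-adjusted convolutional (PAC) codes~\cite{ArikanPAC,YFV}.
Mondelli, Hassani, and Urbanke~\cite{MHU} studied the effect of a fixed list size on the gap to capacity.
Co\c skun and Pfister~\cite{CP} bounded the list size that is needed for typical channel outputs.
Error probabilities far below~\eqref{eq:TM} are known for concatenated schemes with long outer codes and separate outer decoders~\cite{BJE,MELK,GB}.
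To our knowledge, however, it has not been determined how small the error probability at a fixed rate can be made with a list of a given size.

In this paper we determine the exponent of that error probability up to a constant factor, uniformly in the list size $L$.
The case $L=1$ contains~\eqref{eq:TM}.
Any list size tending to infinity improves the exponent by an unbounded factor over the best that SC decoding can do.
The bound is attained by PAC codes with the ordinary SCL decoder, and the converse covers all causal precoders and all causal rules for pruning the list.
We also determine, to second order, what a single code can achieve at several list sizes, and we show that a code can satisfy~\eqref{eq:TM} for a given $t'$ under SC decoding while having an exponentially small error probability under adaptive list decoding.

\section{Problem}
\label{sec:prob}
Logarithms are to base 2.
Throughout, $W$ is a memoryless channel with input alphabet $\{0,1\}$, a discrete output alphabet, and $0<I(W)<1$.
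It need not be symmetric.
Its Bhattacharyya parameter is $Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$.
Let
\[
F=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad N=2^n .
\]

A \emph{precoded polar code} consists of an information set $\cA\subseteq\{1,\dots,N\}$ and a map $v\mapsto u$ on $\mathbb{F}_2^N$ of the form
\[
u_i=v_i+\psi_i(v_1,\dots,v_{i-1}),
\]
where the $\psi_i$ are arbitrary Boolean functions.
The word $uF^{\otimes n}$ is transmitted, and $Y$ denotes the received word.
The bits $v_i$ with $i\in\cA$ carry the message, so the rate is $|\cA|/N$.
The other bits are \emph{frozen}, and the receiver knows them.
Ordinary polar codes have $u=v$.
For a \emph{PAC code}, $u_i=\sum_{0\le j<i}c_jv_{i-j}$ with $c_0=1$, and the constraint length is at most $K$ if $c_j=0$ for $j\ge K$.

As in~\cite{Arikan2009,CP}, all probabilities are averaged over the message and the frozen values.
Thus the input $V$ of the precoder and its output $U$ are both uniform on $\mathbb{F}_2^N$.
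A word of length $i\le N$ is \emph{admissible} if it agrees with $V$ in its frozen positions.

A \emph{successive decoder with list size $L$} forms sets $\cL_i\subseteq\mathbb{F}_2^i$, $i=1,\dots,N$, of at most $L$ words each, and outputs a word whose prefix of length $i$ lies in $\cL_i$ for every $i$.
The set $\cL_i$ may depend in any way on $Y$, on the frozen values with index at most $i$, and on independent randomness.
The \emph{SCL decoder} is the following special case.
Among the admissible one-bit extensions of the words in $\cL_{i-1}$, it keeps the $L$ with the largest $P(V_1^i=\cdot\mid Y)$, or all of them if there are fewer than $L$.
It outputs the most probable word of $\cL_N$.
Ties are broken by any fixed rule.
For $L=1$ this is the SC decoder.

Let $P_e(N,R,L)$ be the infimum of the block error probability over all precoded polar codes of length $N$ and rate at least $R$, and over all successive decoders with list size $L$.
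Our problem is to find how $P_e(N,R,L)$ behaves for fixed $R$ and large $N$.

\section{Main Result}
\label{sec:main}
\begin{theorem}
\label{th:main}
Fix $R\in(0,I(W))$ and let $t=Q^{-1}(R/I(W))$.
There are positive constants $\kappa_1,\kappa_2,n_0$, depending only on $W$ and $R$, such that for all $n\ge n_0$ and all integers $L\ge1$ with $L<2^N$,
\begin{equation}
\label{eq:main}
2^{-\kappa_2\cE(N,L)}\le P_e(N,R,L)\le2^{-\kappa_1\cE(N,L)},
\end{equation}
where, with $k=\min\{N,\log(2L)\}$,
\[
\cE(N,L)=\sqrt{Nk}\;2^{(t/2)\sqrt{\log(N/k)}}.
\]
The upper bound is attained by SCL decoding of a PAC code of constraint length at most $\max\{1,\log L\}$.
\end{theorem}

The cap at $N$ in the definition of $k$ matters only for $L>2^{N-1}$, and it is understood in the abstract as well.
For $L=1$ the code in the theorem is an ordinary polar code and $\cE(N,1)=2^{(n+t\sqrt n)/2}$, which gives~\eqref{eq:TM}.
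In general,
\[
\cE(N,L)/\cE(N,1)=k^{1/2+O(1/\sqrt n)}.
\]
For example, the list size $L=N$, which keeps the decoding time polynomial, multiplies the exponent by $\Theta(\sqrt{\log N})$.

The code in Theorem~\ref{th:main} depends on $L$.
When one code has to serve several list sizes, the Gaussian variable behind $Q$ is replaced by a standard Brownian motion $\{\beta(s)\}$.

\begin{theorem}
\label{th:multi}
Let $\cS\subset(0,1]$ be nonempty and compact, and let $g:\cS\to\mathbb{R}$ be continuous.
Put $L_n(s)=2^{\lfloor N^{1-s}\rfloor-1}$ and
\[
R_g=I(W)\,P\bigl(\beta(s)\ge g(s)\text{ for all }s\in\cS\bigr).
\]
If $0<R<R_g$, then for all large $n$ there is a PAC code of rate at least $R$ such that, for every $s\in\cS$, SCL decoding with list size $L_n(s)$ has error probability at most
\begin{equation}
\label{eq:multi}
2^{-2^{(1-s/2)n+g(s)\sqrt n/2}}.
\end{equation}
If $R>R_g$, then for all large $n$ no precoded polar code of rate at least $R$ meets all these bounds, whichever successive decoders with these list sizes are used.
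\end{theorem}

The choice $\cS=\{1\}$ is the setting of~\cite{TM}.
Our last theorem lets the list size depend on the received word.

\begin{theorem}
\label{th:adaptive}
Fix $R\in(0,I(W))$, $t'<Q^{-1}(R/I(W))$, and $p\ge1$.
There is $\kappa>0$ such that for all large $n$ some PAC code of rate at least $R$ has both of the following properties.
\begin{enumerate}
\item Its error probability under SC decoding is at most $2^{-2^{(n+t'\sqrt n)/2}}$.
\item There is a decoder which runs SCL with list sizes $1,2,4,\dots,L^*$, applying a stopping test of $O(N\log N)$ arithmetic operations after each run, whose error probability is at most $2^{-\kappa N}$ and for which
\[
\Ex[(L^*)^p]\le1+2^{1-N^{1/4}/32}.
\]
\end{enumerate}
\end{theorem}

A run of SCL takes $L\cdot N^{O(1)}$ operations, so the expected work done after the first SC run and its test tends to zero.
In the worst case $L^*$ is exponential in $N$.

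\section{Proof}
\label{sec:proof}
\subsection{Outline}
We look at the polarization tree at the depth where each node covers about $k$ consecutive indices.
There the code is a generalized concatenation, in the sense of~\cite{Trifonov}, with outer codes of length about $k$.
We show that the SCL decoder does essentially as well as a decoder that treats these outer codes one at a time.
Conversely, a node with at least $k$ information indices can overflow the list, so the error probability is controlled by the least reliable such node.

The proof has three stages.
The first is an analysis of the polarization process.
It gives a Gaussian approximation with error $O(1/\sqrt m)$ at depth $m$, which is the accuracy needed to fix the exponent up to a constant factor, and it gives a functional limit theorem.
The second stage constructs the codes and analyzes the SCL decoder.
The third is the converse.
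Constants denoted by $C,C_1,C_2$ depend only on $W$ and $R$.

In proving Theorem~\ref{th:main} we assume $L\le2^{N-1}$, so that $k=\log(2L)$.
For larger $L$ one has $\cE(N,L)=N$.
The code built for $L=2^{N-1}$ then gives the upper bound, by Proposition~\ref{prop:scl}, and Lemma~\ref{lem:erasure}(b) gives the lower bound.

\subsection{Preliminaries}
\label{sec:pre}
Let $W^-$ and $W^+$ be the two channels produced from a channel $W$ by one polarization step.
With $Z=Z(W)$ and $I=I(W)$, one has
\begin{gather}
I(W^-)+I(W^+)=2I,\quad 1-Z\le I\le\sqrt{1-Z^2},\label{eq:I}\\
Z(W^+)=Z^2,\quad Z\sqrt{2-Z^2}\le Z(W^-)\le2Z-Z^2.\label{eq:Z}
\end{gather}
These relations are from~\cite{Arikan2009}, except the lower bound on $Z(W^-)$, which is from~\cite{KU}.
That bound needs no symmetry.
Indeed, let $\zeta_1,\zeta_2$ be independent copies of twice the geometric mean of the two posterior probabilities of a uniform input.
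Then $Z=\Ex\zeta_1$ and $Z(W^-)=\Ex\sqrt{\zeta_1^2+\zeta_2^2-\zeta_1^2\zeta_2^2}$, and the last square root is convex in each variable.

A \emph{node of depth $d$} is a word $b\in\{0,1\}^d$.
The channel $W^b$ is obtained from $W$ by reading $b$ from the left and applying $-$ for 0 and $+$ for 1.
For $d\le n$ put $K_d=2^{n-d}$.
The \emph{block} $J_b$ is the set of the $K_d$ consecutive indices $i$ for which the $n$-digit binary expansion of $i-1$ begins with $b$.
Nodes of equal depth are ordered as their blocks are.

Fix $d$ and form the $2^d\times K_d$ array whose rows are
\[
T_b=U_{J_b}F^{\otimes(n-d)},\qquad b\in\{0,1\}^d.
\]
Its entries are independent and uniform.
Since $F^{\otimes n}=F^{\otimes d}\otimes F^{\otimes(n-d)}$, the transmitted word is obtained by applying the polar transform of length $2^d$ to each column.
Let $O_{b,j}$ consist of the channel outputs of column $j$ and the bits $T_{b',j}$ with $b'<b$.
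The description of the synthetic channels in~\cite{Arikan2009}, applied to each column, gives the following.

\begin{lemma}
\label{lem:array}
For a fixed node $b$ of depth $d$, the pairs $(T_{b,j},O_{b,j})$, $j=1,\dots,K_d$, are independent uses of $W^b$ with uniform inputs.
Knowing $O_b=(O_{b,j})_j$ is equivalent to knowing $Y$ and the bits of $V$ that precede $J_b$.
\end{lemma}

\subsection{Random Process}
Let $B_1,B_2,\dots$ be independent uniform bits, and let $S_d=B_1+\dots+B_d$.
For a node $b$ put
\[
\Lambda(b)=-\log Z(W^b),\qquad \Gamma(b)=\log(1+\Lambda(b)).
\]
These are finite and positive, because $0<Z(W)<1$ by~\eqref{eq:I}.
Write $I_d$, $Z_d$, $\Lambda_d$, and $\Gamma_d$ for the values of $I(W^b)$, $Z(W^b)$, $\Lambda(b)$, and $\Gamma(b)$ at $b=B_1\cdots B_d$.
By~\eqref{eq:I}, $\{I_d\}$ is a martingale.
The next lemma says that $\Gamma_d$ moves almost like $S_d$ once it is large.

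\begin{lemma}
\label{lem:step}
For every $d\ge0$,
\begin{gather}
0\le\Gamma_d+B_{d+1}-\Gamma_{d+1}\le3\cdot2^{-\Gamma_d},\label{eq:stepG}\\
|I_{d+1}-I_d|\le\min\{I_d,1-I_d\}\le4I_d2^{-\Gamma_d}.\label{eq:stepI}
\end{gather}
\end{lemma}
\begin{IEEEproof}
If $B_{d+1}=1$, then $\Lambda_{d+1}=2\Lambda_d$, and the middle term of~\eqref{eq:stepG} is $\log(1+1/(1+2\Lambda_d))$.
If $B_{d+1}=0$, then $\max\{\Lambda_d-1,0\}\le\Lambda_{d+1}\le\Lambda_d$, and the middle term lies between 0 and $\log(1+2/(1+\Lambda_d))$.
As $2\log e<3$, this proves~\eqref{eq:stepG}.

The two possible values of $I_{d+1}$ lie in $[0,1]$ and have mean $I_d$, which gives the first inequality of~\eqref{eq:stepI}.
For the second, use $\min\{I_d,1-I_d\}\le2I_d(1-I_d)\le2I_dZ_d$ and $2^{-\Lambda}\le2/(1+\Lambda)$.
\end{IEEEproof}

\subsection{Concentration}
Both errors in Lemma~\ref{lem:step} will be controlled by
\[
\varepsilon_d=\Ex\bigl[I_d2^{-\Gamma_d}\bigr].
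\]
To bound it we combine a potential function, as in~\cite{HAU,GX}, with the bootstrapping argument of~\cite{AT}.

\begin{proposition}
\label{prop:conc}
There is $\rho<1$ such that $\varepsilon_d\le C\rho^d$ for all $d$.
\end{proposition}
\begin{IEEEproof}
Let $\gamma(z)=\sqrt{z(1-z^2)}$.
By~\eqref{eq:Z}, given $Z_d=z$, the conditional mean of $\gamma(Z_{d+1})/\gamma(z)$ is at most
\[
\tfrac12\Bigl(\sqrt{z(1+z^2)}+\sqrt{(2-z)(1-z^2)}\Bigr).
\]
By concavity of the square root, this is at most $\sqrt{1-z^2(1-z)}$, which is less than 1 for $0<z<1$.
At $z=0$ and $z=1$ the displayed expression equals $1/\sqrt2$.
Its maximum $\rho_0$ over $[0,1]$ is therefore less than 1, and $\Ex\gamma(Z_d)\le\rho_0^d$.

Let $r\ge0$ be an integer.
By~\eqref{eq:I}, $I_d\le2^{\Lambda_d/2}\gamma(Z_d)$.
The martingale property then gives
\[
\Ex[I_{d+r};\Lambda_d<r+1]\le2^{(r+1)/2}\rho_0^d.
\]
If $\Lambda_d\ge r+1$, induction on $j\le r$ gives $\Lambda_{d+j}\ge2^{S_{d+j}-S_d}(\Lambda_d-j)$, and so $\Gamma_{d+r}\ge S_{d+r}-S_d$.
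Since $\Ex2^{-S_r}=(3/4)^r$, we obtain
\[
\varepsilon_{d+r}\le2^{(r+1)/2}\rho_0^d+(3/4)^r.
\]
To bound $\varepsilon_m$, take $r=\lfloor\alpha m\rfloor$ and $d=m-r$, where $\alpha>0$ is small enough that $2^{\alpha/2}\rho_0^{1-\alpha}<1$.
\end{IEEEproof}

\begin{lemma}
\label{lem:path}
The event $\cG=\{I_d\to1\}$ has probability $I(W)$.
Almost surely on $\cG$, the difference $\Gamma_d-S_d$ stays bounded, and in particular $\Gamma_d/d\to1/2$.
Almost surely off $\cG$, $\Gamma_d\to0$.
\end{lemma}
\begin{IEEEproof}
The bounded martingale $\{I_d\}$ converges, and its limit is 0 or 1 by~\eqref{eq:stepI} and Proposition~\ref{prop:conc}.
Hence $P(\cG\mid B_1,\dots,B_d)=I_d$.
It follows that $\Ex[\sum_d2^{-\Gamma_d};\cG]=\sum_d\varepsilon_d<\infty$, and~\eqref{eq:stepG} gives the claim on $\cG$.
Off $\cG$, $Z_d\ge1-I_d\to1$.
\end{IEEEproof}

\subsection{Gaussian Approximation}
\begin{proposition}
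\label{prop:BE}
For all integers $m\ge1$ and all real $x\ge1$,
\[
\left|P(\Gamma_m\ge x)-I(W)\,Q\!\left(\frac{2x-m}{\sqrt m}\right)\right|\le\frac{C}{\sqrt m}.
\]
\end{proposition}
\begin{IEEEproof}
We replace the steps of a random walk by those of $\{\Gamma_d\}$ one at a time, as in Lindeberg's method.
For $a\in\mathbb{R}$ let $\phi_a(y)=\min\{1,\max\{0,y-a\}\}$, and for $0\le d\le m$ put
\[
h_d(y)=\Ex\phi_a(y+S_{m-d}),\qquad\Phi_d=\Ex[I_dh_d(\Gamma_d)].
\]
No atom of $S_r$ exceeds $(r+1)^{-1/2}$, so $h_{d+1}$ has Lipschitz constant at most $(m-d)^{-1/2}$.
Write $\Gamma'=\Gamma_d+B_{d+1}$.
Then $\Phi_d=\Ex[I_dh_{d+1}(\Gamma')]$, and the martingale property gives $\Ex[(I_{d+1}-I_d)h_{d+1}(\Gamma_d)]=0$.
Therefore
\begin{align*}
\Phi_{d+1}-\Phi_d={}&\Ex\bigl[I_{d+1}\{h_{d+1}(\Gamma_{d+1})-h_{d+1}(\Gamma')\}\bigr]\\
&+\Ex\bigl[(I_{d+1}-I_d)\{h_{d+1}(\Gamma')-h_{d+1}(\Gamma_d)\}\bigr].
\end{align*}
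Lemma~\ref{lem:step} and Proposition~\ref{prop:conc} now give
\[
|\Phi_m-\Phi_0|\le\sum_{d=0}^{m-1}\frac{7\varepsilon_d}{\sqrt{m-d}}=O(m^{-1/2}).
\]
By the Berry--Esseen theorem for $S_m$,
\[
\Phi_0=I(W)\,Q\bigl((2a-m)/\sqrt m\bigr)+O(m^{-1/2}).
\]
Both estimates are uniform in $a$.

Now $\Phi_m=\Ex[I_m\phi_a(\Gamma_m)]$, and the indicator of $[x,\infty)$ lies between $\phi_x$ and $\phi_{x-1}$.
This proves the assertion with $\Ex[I_m;\Gamma_m\ge x]$ in place of $P(\Gamma_m\ge x)$.
Finally, $\Gamma_m\ge1$ implies $Z_m\le1/2$ and $I_m\ge1/2$, so by~\eqref{eq:stepI} these two quantities differ by at most $4\varepsilon_m$.
\end{IEEEproof}

\begin{proposition}
\label{prop:donsker}
Let $\cS$ and $g$ be as in Theorem~\ref{th:multi}.
Let integers $d_n(s)$ and reals $x_n(s)$ satisfy
\[
d_n(s)=sn+o(\sqrt n),\quad x_n(s)=\frac{sn+g(s)\sqrt n}{2}+o(\sqrt n),
\]
uniformly in $s\in\cS$.
Then
\[
\lim_{n\to\infty}P\bigl(\Gamma_{d_n(s)}\ge x_n(s)\text{ for all }s\in\cS\bigr)=R_g.
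\]
\end{proposition}
\begin{IEEEproof}
By Donsker's theorem,
\[
M_n=\inf_{s\in\cS}\left\{\frac{2S_{\lfloor sn\rfloor}-sn}{\sqrt n}-g(s)\right\}
\]
converges in law to $M=\min_{s\in\cS}\{\beta(s)-g(s)\}$.
Changing $B_1,\dots,B_r$ changes $M_n$ by at most $2r/\sqrt n$.
The same convergence therefore holds conditionally on any event of positive probability determined by finitely many bits.
Such events approximate $\cG$, so it also holds conditionally on $\cG$.

The law of $M$ has no atom, because $M$ is the sum of $\beta(\min\cS)$ and an independent variable.
By Lemma~\ref{lem:path}, almost surely on $\cG$,
\[
\inf_{s\in\cS}\frac{2(\Gamma_{d_n(s)}-x_n(s))}{\sqrt n}-M_n\to0.
\]
Almost surely off $\cG$, the event in the statement fails for all large $n$.
The limit is thus $P(\cG)P(M\ge0)=R_g$.
\end{IEEEproof}

\subsection{Construction}
We first choose one convolution that gives good outer codes at all scales.
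Let $K$ be a power of two, and let $\delta=K2^{-\ell}$ for an integer $\ell\ge0$.
Put $r(K,\delta)=0$ if $\delta\le1$, and
\[
r(K,\delta)=\min\{K,\,2(\ell+2)\delta\}\quad\text{if }\delta\ge2.
\]
In both cases $r(K,\delta)\le Kf(\ell)$, where
\[
f(\ell)=\min\{1,\,2(\ell+2)2^{-\ell}\}.
\]
The function $f$ is nonincreasing, and $f(0)=1$.
For $a\in\mathbb{F}_2^K$, let $c*a$ denote the first $K$ entries of the convolution of $(c_j)$ and $a$.
The next lemma is of Gilbert--Varshamov type.

\begin{lemma}
\label{lem:conv}
There is a sequence $(c_j)_{j\ge0}$ with $c_0=1$ that has the following property for all such $K$ and $\delta$.
If $a\in\mathbb{F}_2^K$ is nonzero and its last $r(K,\delta)$ entries vanish, then $(c*a)F^{\otimes\log K}$ has Hamming weight at least $\delta$.
\end{lemma}
\begin{IEEEproof}
The map $a\mapsto(c*a)F^{\otimes\log K}$ is invertible, which settles the case $\delta\le1$.
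There is nothing to prove if $r(K,\delta)=K$.
Suppose then that $\delta\ge2$ and $r=2(\ell+2)\delta<K$, and choose $c_1,c_2,\dots$ independently and uniformly.

Fix a nonzero $z\in\mathbb{F}_2^K$ whose first nonzero entry is in position $i$.
If $c*a=z$, the first nonzero entry of $a$ is also in position $i$.
At most $2^{K-r-i}$ of the permitted words $a$ have this form.
For each of them, the last $K-i$ entries of $c*a$ are a bijective function of $c_1,\dots,c_{K-i}$, and so are uniform.
Thus $z=c*a$ for some permitted $a$ with probability at most $2^{-r}$.

At most $(eK/\delta)^\delta\le2^{(\ell+2)\delta}$ words $z$ are such that $zF^{\otimes\log K}$ has weight less than $\delta$.
The probability that the property fails for some pair $(K,\delta)$ is therefore at most
\[
\sum_{\delta\ge2}\sum_{\ell\ge0}2^{-(\ell+2)\delta}\le\frac43\sum_{\delta\ge2}4^{-\delta}=\frac19<1.
\]
\end{IEEEproof}

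\begin{definition}
\label{def:design}
A \emph{design} is a nonempty set $\cD\subseteq\{1,\dots,n\}$ of depths, together with thresholds $\theta_d\ge\max\{3,d/4\}$ for $d\in\cD$.
For a node $b$ of depth $d\in\cD$, put
\[
\ell_b=\lfloor\Gamma(b)-\theta_d\rfloor,\qquad\delta_b=K_d2^{-\ell_b}.
\]
If $\ell_b<0$, the node freezes all of $J_b$.
Otherwise it is called \emph{active}, and it freezes the last $r(K_d,\delta_b)$ indices of $J_b$.
The PAC code of the design has as its information set the indices frozen by no node.
Its convolution is the one in Lemma~\ref{lem:conv}, truncated to length $\max_{d\in\cD}K_d$.
\end{definition}

The truncation is harmless, because the property in Lemma~\ref{lem:conv} for a given $K$ involves only $c_0,\dots,c_{K-1}$.

Let $j_d\ge0$, $d\in\cD$, be integers.
The nodes of depth $d$ with $\ell_b\ge j_d$ together freeze at most $Nf(j_d)$ indices.
Hence
\begin{equation}
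\label{eq:rate}
\frac{|\cA|}{N}\ge P(\Gamma_d\ge\theta_d+j_d\text{ for all }d\in\cD)-\sum_{d\in\cD}f(j_d).
\end{equation}

\subsection{List Decoding}
Fix a design and a depth $d\in\cD$, and abbreviate $K=K_d$ and $\theta=\theta_d$.
We begin with a test that singles out the transmitted word with high probability.

\begin{definition}
\label{def:test}
Let $v$ be a word whose length is a multiple of $K$.
For each node $b$ of depth $d$ whose block is covered by $v$, let $T_b(v)$ and $O_b(v)$ be the row and the observations of Sect.~\ref{sec:pre}, computed with $v$ in place of $V$.
Let $\hat T_b(v)$ be the word of maximum-likelihood decisions for $W^b$ on the entries of $O_b(v)$, with ties resolved as 0.
We say that $v$ \emph{passes the test at depth $d$} if, for every such $b$ that is active, $T_b(v)$ and $\hat T_b(v)$ differ in fewer than $\delta_b/2$ positions.
The event that $V$ passes is denoted by $\Omega_d$.
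\end{definition}

Given the precoded version of $v$, the test takes $O(N\log N)$ operations: one encoding for each row and one SC pass for each column.

\begin{lemma}
\label{lem:test}
On $\Omega_d$, the only admissible words that pass the test at depth $d$ are prefixes of $V$.
Moreover,
\[
P(\Omega_d^c)\le N2^{-K2^\theta/4}.
\]
\end{lemma}
\begin{IEEEproof}
Suppose that an admissible $v$ first differs from $V$ in the block $J_b$.
This block contains an information index, so $b$ is active.
The earlier bits agree, so $\hat T_b(v)=\hat T_b(V)$.
By Lemma~\ref{lem:conv}, applied to the difference of $v$ and $V$ on $J_b$, the rows $T_b(v)$ and $T_b(V)$ differ in at least $\delta_b$ positions.
By the triangle inequality, $v$ and $V$ cannot both pass.

Now let $b$ be active and write $\ell=\ell_b$.
By Lemma~\ref{lem:array}, the number of differences between $T_b(V)$ and $\hat T_b(V)$ is binomial with mean at most $K2^{-\Lambda(b)}$.
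A binomial variable with mean at most $\mu$ is at least $a>0$ with probability at most $(e\mu/a)^a$.
The test therefore fails at $b$ with probability at most
\[
\bigl(2e\,2^{\ell-\Lambda(b)}\bigr)^{\delta_b/2}\le2^{-(\Lambda(b)-\ell-3)\delta_b/2}.
\]
Since $\theta\ge3$,
\[
\Lambda(b)-\ell-3\ge2^{\ell+\theta}-\ell-4\ge2^{\ell+\theta-1}.
\]
The failure probability at $b$ is thus at most $2^{-K2^\theta/4}$, and there are at most $N$ nodes of depth $d$.
\end{IEEEproof}

The SCL decoder does not use this test.
It may retain paths that went wrong many blocks earlier, and these compete with the correct path for places in the list.
We deal with them by bounding their total posterior probability.

\begin{proposition}
\label{prop:scl}
There is an absolute constant $n_1$ such that the following holds for $n\ge n_1$, every design, and every $d\in\cD$.
If $\max\{1,\log L\}\ge K_d$, then SCL decoding with list size $L$ has error probability at most
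\[
2^{-K_d2^{\theta_d}/16}.
\]
The same bound holds for $P(\Omega_d^c)$.
\end{proposition}
\begin{IEEEproof}
Suppose first that $L\ge2$, so that $L\ge2^K$.
Fix an index $i$, and let $i_0$ be the largest multiple of $K$ that is less than $i$.
Let $\mathcal{H}$ be the $\sigma$-field generated by $Y$ and the frozen values with index at most $i$, and let $\pi$ be the conditional law of $V_1^i$ given $\mathcal{H}$.
On admissible words, $\pi$ is proportional to the quantity by which the SCL decoder ranks them.

Let $w$ be the admissible word of length $i_0$ that passes the test, if there is exactly one, and the zero word otherwise.
Then $w$ is $\mathcal{H}$-measurable, and $w=V_1^{i_0}$ on $\Omega_d$.
Let $\eta$ be the $\pi$-probability of the set of words that do not extend $w$.
We have
\[
\Ex\eta=P(w\ne V_1^{i_0})\le P(\Omega_d^c).
\]

Suppose that $V_1^i$ extends $w$ and is discarded at step $i$.
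Then $L$ other admissible words have $\pi$-probability at least $\pi(V_1^i)$.
At most $2^K\le L$ words of length $i$ extend $w$, and $V_1^i$ is one of them.
One of those $L$ words therefore does not extend $w$, which forces $\pi(V_1^i)\le\eta$.
Given $\mathcal{H}$, the probability that $V_1^i$ extends $w$ and satisfies $\pi(V_1^i)\le\eta$ is at most $2^K\eta$.
Hence the correct path is discarded at step $i$ with probability at most $(2^K+1)P(\Omega_d^c)$.

The same argument with $i_0=i=N$ shows that $V$ lies in $\cL_N$ without being chosen with probability at most $2P(\Omega_d^c)$.
Adding these bounds, and using Lemma~\ref{lem:test} and $\theta\ge3$, we bound the error probability by
\begin{equation}
\label{eq:sclbound}
4N^22^{K-K2^\theta/4}\le4N^22^{-K2^\theta/8}.
\end{equation}

If $L=1$, then $K=1$ and $d=n$.
Given the correct past, deciding $V_i$ is equivalent to deciding $U_i$.
The union bound over the active nodes gives an error probability of at most $N2^{1-2^\theta}$, which is below the right side of~\eqref{eq:sclbound}.
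So is the bound in Lemma~\ref{lem:test}.

Finally, $K2^\theta\ge2^{n-3d/4}\ge N^{1/4}$, and $4N^2\le2^{N^{1/4}/16}$ for all large $n$.
\end{IEEEproof}

\subsection{Direct Part}
For $m\ge0$ put
\[
y(m)=\frac{m+t\sqrt m}{2},\qquad e(m)=n-m+y(m).
\]
With $\lambda=\log(N/k)$ we have $\log\cE(N,L)=e(\lambda)$.
Since $|\sqrt m-\sqrt\lambda|\le\sqrt{|m-\lambda|}$, the difference $e(m)-e(\lambda)$ is bounded whenever $m-\lambda$ is.

Let $d(L)$ be the depth for which $K_{d(L)}$ is the largest power of two not exceeding $\max\{1,\log L\}$.
Then $k/4<K_{d(L)}\le k$, that is,
\begin{equation}
\label{eq:dL}
\lambda\le d(L)<\lambda+2.
\end{equation}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:main}]
Consider the design with $\cD=\{m\}$ and $\theta_m=y(m)-A$, where $A>0$ is a constant to be chosen.
The condition $\theta_m\ge\max\{3,m/4\}$ holds once $m$ is large.
The numbers $\mu_j=f(j-1)-f(j)$, $j\ge1$, form a probability distribution with finite mean.
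An active node $b$ leaves at least a fraction $1-f(\ell_b)=\sum_{j=1}^{\ell_b}\mu_j$ of its block unfrozen.
By Proposition~\ref{prop:BE} and the Lipschitz continuity of $Q$,
\begin{align*}
\frac{|\cA|}{N}&\ge\sum_{j\ge1}\mu_jP(\Gamma_m\ge\theta_m+j)\\
&\ge I(W)\,Q\!\left(t-\frac{2A}{\sqrt m}\right)-\frac{C_1}{\sqrt m},
\end{align*}
where $C_1$ does not depend on $A$.
As $m\to\infty$, the last expression is
\[
R+\frac{2AI(W)|Q'(t)|-C_1+o(1)}{\sqrt m}.
\]
Fix $A$ with $2AI(W)|Q'(t)|>C_1$.
There is then $m_0$ such that the design is valid and has rate at least $R$ whenever $m_0\le m\le n$.

For $n\ge\max\{m_0,n_1\}$, take $m=\max\{m_0,d(L)\}$.
The constraint length is at most $K_m\le\max\{1,\log L\}$.
By Proposition~\ref{prop:scl}, the error probability is at most $2^{-2^{e(m)-A-4}}$.
By~\eqref{eq:dL}, $|m-\lambda|\le m_0+2$, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the direct part of Theorem~\ref{th:multi}]
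Let $d_n(s)=d(L_n(s))$.
By~\eqref{eq:dL}, $sn\le d_n(s)<sn+3$.
Put
\[
x_n(s)=(sn+g(s)\sqrt n)/2+7.
\]
Let $\cD=\{d_n(s):s\in\cS\}$ and $\theta_d=\sup\{x_n(s):d_n(s)=d\}$.
Since $\min\cS>0$, this is a design for large $n$.
For $d=d_n(s)$,
\[
\log(K_d2^{\theta_d}/16)\ge(1-s/2)n+g(s)\sqrt n/2,
\]
so Proposition~\ref{prop:scl} gives~\eqref{eq:multi}.
Apply~\eqref{eq:rate} with $j_d=\lceil2\log n\rceil$.
The sum there is $O((\log n)/n)$, and the probability tends to $R_g>R$ by Proposition~\ref{prop:donsker}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:adaptive}]
For a fixed $m\ge12$ and large $n$, take $\cD=\{m,\dots,n\}$ and
\[
\theta_d=d/4\quad(d<n),\qquad\theta_n=(n+t'\sqrt n)/2+4.
\]
Property 1 follows from Proposition~\ref{prop:scl} with $d=n$.

Apply~\eqref{eq:rate} with $j_d=\lceil d/8\rceil$ for $d<n$ and $j_n=\lceil\log n\rceil$.
By Proposition~\ref{prop:BE} and Lemma~\ref{lem:path}, the limit inferior of the rate is at least
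\begin{multline*}
I(W)Q(t')-\sum_{d\ge m}f(\lceil d/8\rceil)\\
-P\bigl(\cG\cap\{\Gamma_d<3d/8+1\text{ for some }d\ge m\}\bigr).
\end{multline*}
The first term exceeds $R$.
The other two tend to zero as $m\to\infty$, the last by Lemma~\ref{lem:path}.
Fix $m$ so that the whole expression exceeds $R$ and $2^{m/4}\ge64(p+1)$.

The decoder runs SCL with list size $2^a$ for $a=0,1,\dots,K_m$.
It returns the first output that passes the test at depth $m$, or the last output if none passes.
By Lemma~\ref{lem:test}, it can err only if $\Omega_m$ fails or SCL with list size $2^{K_m}$ errs.
By Proposition~\ref{prop:scl}, this has probability at most $2\cdot2^{-N2^{-3m/4}/16}$, which is at most $2^{-\kappa N}$ for $\kappa=2^{-3m/4}/32$ and large $n$.

For $0\le a<K_m$, let $d=d(2^a)$ and $\tau_a=K_d2^{d/4}/16$.
Then $d\ge m$ and $K_d\ge(a+1)/2$.
If $L^*>2^a$, then $\Omega_m$ fails or SCL with list size $2^a$ errs.
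Since $K_m2^{m/4}\ge K_d2^{d/4}$, Proposition~\ref{prop:scl} gives $P(L^*>2^a)\le2^{1-\tau_a}$.
We have both $\tau_a\ge N^{1/4}/16$ and $\tau_a\ge2(p+1)(a+1)$, and hence
\[
\tau_a\ge N^{1/4}/32+(p+1)(a+1).
\]
Consequently
\[
\Ex[(L^*)^p]\le1+\sum_{a=0}^{K_m-1}2^{p(a+1)}2^{1-\tau_a}\le1+2^{1-N^{1/4}/32}.
\]
\end{IEEEproof}

\subsection{Converse}
Consider an arbitrary precoded polar code and an arbitrary successive decoder with list size $L$.
Write its error probability as $2^{-E}$, and put $k=\log(2L)$ and $a_b=|J_b\cap\cA|$.

\begin{lemma}
\label{lem:erasure}
Let $b$ be a node of depth $d\le n$.
\begin{enumerate}
\item[(a)] If $a_b\ge k$, then $\log E\le n-d+1+\Gamma(b)$.
\item[(b)] If $\cA$ is nonempty, then $\log E\le n+1+\Gamma_0$.
\item[(c)] If $E>2$, then $a_b<k+2K_d\sqrt{1-Z(W^b)^2}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $K=K_d$, $Z=Z(W^b)$, and
\[
\omega=\sum_o\min\{W^b(o|0),W^b(o|1)\}.
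\]
The Cauchy--Schwarz inequality gives $Z^2\le\omega(2-\omega)$.
Hence $\omega\ge Z^2/2$ and $1-\omega\le\sqrt{1-Z^2}$.

We can write $W^b(\cdot|x)=\omega q+(1-\omega)q_x$ with probability distributions $q,q_0,q_1$.
By Lemma~\ref{lem:array}, we may therefore enlarge the probability space so that each of the $K$ columns is \emph{erased} with probability $\omega$, independently of the other columns and of $T_b$.
The observation $O_{b,j}$ is drawn from $q$ if column $j$ is erased, and from $q_{T_{b,j}}$ otherwise.

Let $\nu$ be the number of unerased columns.
Condition on the erasure pattern, on $O_b$, on the unerased entries of $T_b$, and on the randomness of the decoder.
Then $T_b$ is uniform on a set of $2^{K-\nu}$ words.
The bits of $V$ preceding $J_b$ are fixed by the conditioning, so $V_{J_b}$ is a bijective function of $T_b$ and is also uniform on $2^{K-\nu}$ words.
The list at the end of $J_b$ now depends only on the frozen bits in $J_b$, which take at most $2^{K-a_b}$ values.
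The conditional probability that this list contains the correct prefix is thus at most
\begin{equation}
\label{eq:overflow}
L2^{K-a_b}/2^{K-\nu}=2^{k-1+\nu-a_b}.
\end{equation}

For (a), $\nu=0$ with probability $\omega^K$, and then~\eqref{eq:overflow} is at most $1/2$.
Hence
\[
E\le1+K(2\Lambda(b)+1)\le2K(1+\Lambda(b)).
\]
For (b), take $d=0$.
When all $N$ channel uses are erased, $Y$ is independent of $V$ and any decoder errs with probability at least $1/2$, so the same calculation applies.
For (c), Markov's inequality gives $\nu\le2K(1-\omega)$ with probability at least $1/2$.
If $a_b\ge k+2K(1-\omega)$, then by~\eqref{eq:overflow} the error probability is at least $1/4$.
\end{IEEEproof}

To lose only a constant factor in the exponent, we apply part (a) at the first depth at which a path becomes too unreliable.

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:main}]
Let the code have rate at least $R$, and put $m=\lfloor\lambda\rfloor$, so that $K_m\ge k$.
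Suppose that
\begin{equation}
\label{eq:suppose}
\log E\ge e(m)+A+1
\end{equation}
for a constant $A>0$, and put $x=y(m)+A$.
For $0\le h\le m$, call a node $b$ of depth $m-h$ \emph{weak} if $\Gamma(b)<x-h$.
By Lemma~\ref{lem:erasure}(a), such a node has $a_b<k\le K_m$.
Less than a fraction $2^{-h}$ of its block therefore lies in $\cA$.
By~\eqref{eq:stepG}, the descendants of a weak node, down to depth $m$, are weak.

Let $p_h=P(\Gamma_{m-h}\ge x-h)$ and $p_{m+1}=1$.
A random path meets no weak node with probability $p_0$, and it meets its first weak node at depth $m-h$ with probability $p_{h+1}-p_h$.
Hence
\begin{equation}
\label{eq:first}
R\le p_0+\sum_{h=0}^m2^{-h}(p_{h+1}-p_h)=\sum_{h=1}^m2^{-h}p_h+2^{-m}.
\end{equation}

Put $z=t+2A/\sqrt m$, and let $m$ be so large that $m\ge4A^2$ and $y(m)\ge m/4+1$.
For $h\le m/4$ we then have $x-h\ge1$ and
\[
\left|\frac{2(x-h)-(m-h)}{\sqrt{m-h}}-z\right|
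=\left|\frac{z\sqrt m-h}{\sqrt{m-h}}-z\right|,
\]
which is at most $(|t|+3)h/\sqrt m$.
We apply Proposition~\ref{prop:BE} to these terms of~\eqref{eq:first}.
The remaining terms add up to $O(2^{-m/4})$.
This gives
\begin{align*}
R&\le I(W)\,Q\!\left(t+\frac{2A}{\sqrt m}\right)+\frac{C_2}{\sqrt m}\\
&=R-\frac{2AI(W)|Q'(t)|-C_2+o(1)}{\sqrt m},
\end{align*}
where $C_2$ does not depend on $A$.
Fix $A$ with $2AI(W)|Q'(t)|>C_2$.
Then there is $m_1$, depending only on $W$ and $R$, such that~\eqref{eq:suppose} is impossible for $m\ge m_1$.
For such $m$ we obtain $\log E\le e(\lambda)+O(1)$.

If $m<m_1$, then $e(\lambda)=n+O(1)$, and Lemma~\ref{lem:erasure}(b) gives the same conclusion.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse part of Theorem~\ref{th:multi}]
Suppose that a code meets~\eqref{eq:multi} for all $s\in\cS$, with $n$ large.
Put $d_n(s)=\lfloor sn-2\log n\rfloor$ and
\[
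x_n(s)=d_n(s)-sn/2+g(s)\sqrt n/2-1.
\]
Let $b$ have depth $d_n(s)$ and satisfy $\Gamma(b)<x_n(s)$.
Lemma~\ref{lem:erasure}(a), applied to the decoder with list size $L_n(s)$, gives
\[
a_b<N^{1-s}\le K_{d_n(s)}/n^2.
\]
At most $n$ different depths occur, so the rate of the code is at most
\[
P\bigl(\Gamma_{d_n(s)}\ge x_n(s)\text{ for all }s\in\cS\bigr)+1/n.
\]
By Proposition~\ref{prop:donsker} this tends to $R_g$, and so it is less than $R$ for all large $n$.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}
\subsection{Codes Without Precoding}
Tanaka and Mori~\cite{TM} asked whether polar codes with SC decoding have the best second-order term among codes spanned by rows of $F^{\otimes n}$.
Their minimum-distance bound leaves room for $Q^{-1}(R)$ in place of $Q^{-1}(R/I(W))$.
Combining that bound with Lemma~\ref{lem:erasure} answers the question for successive decoders with subexponential list size.
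It also shows that the larger first-order terms in Theorem~\ref{th:multi}, for $s<1$, require a precoder.

\begin{proposition}
\label{prop:plain}
Fix $R\in(0,I(W))$ and $t'>Q^{-1}(R/I(W))$.
Consider any sequence of codes with $u=v$ and rate at least $R$, decoded by successive decoders with $\log L=o(N)$.
For all large $n$ the error probability is at least $2^{-2^{(n+t'\sqrt n)/2}}$.
\end{proposition}
\begin{IEEEproof}
Suppose that $\log E>(n+t'\sqrt n)/2$ along a subsequence.
Row $i$ of $F^{\otimes n}$ has weight $2^{w(i)}$, where $w(i)$ is the number of ones in the binary expansion of $i-1$.
Use the erasures from the proof of Lemma~\ref{lem:erasure} at depth 0.
If $i\in\cA$ and the whole support of row $i$ is erased, then $V_i$ is independent of $Y$ and the other bits.
As in that proof, $\log E\le w(i)+1+\Gamma_0$.
Every $i\in\cA$ therefore satisfies
\[
w(i)\ge w_n:=(n+t'\sqrt n)/2-1-\Gamma_0.
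\]

Fix $d$, and apply Lemma~\ref{lem:erasure}(c) to the nodes of depth $d$ with $Z(W^b)>1/2$.
This gives
\begin{multline*}
R\le P(Z_d\le1/2,\ S_n\ge w_n)+k/K_d\\
+2\Ex\Bigl[\sqrt{1-Z_d^2};\,Z_d>1/2\Bigr].
\end{multline*}
As $n\to\infty$, the first term tends to $P(Z_d\le1/2)Q(t')$ and the second to zero.
Letting $d\to\infty$ and using Lemma~\ref{lem:path}, we obtain $R\le I(W)Q(t')<R$, a contradiction.
\end{IEEEproof}

The proposition makes no claim about maximum-likelihood decoding.

\subsection{One Code for Several List Sizes}
By Theorem~\ref{th:main}, the best value of $g(s)$ in~\eqref{eq:multi} for a single $s$ is $t\sqrt s$.
If $\cS$ has at least two points and $g(s)=t\sqrt s$, then $R_g<I(W)Q(t)=R$.
The inequality persists when $g$ is lowered by a small constant.
By Theorem~\ref{th:multi}, no sequence of codes is optimal to second order for two different values of $s\in(0,1]$.
For instance, $g=0$ can be attained at all rates below $I(W)/2$ for $s=1$ alone or for $s=1/2$ alone, while the threshold for both together is $3I(W)/8$.

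Theorem~\ref{th:adaptive} avoids this conflict by asking for less than the optimal exponent at intermediate depths.
Doubling the list until a check is satisfied is due to Li, Shen, and Tse~\cite{LST}.
Bounded average decoding effort per bit at rates near capacity goes back to Pinsker~\cite{Pinsker}, and exponentially small error probability at low complexity is known for other code families, such as expander codes~\cite{BZ}.
What Theorem~\ref{th:adaptive} adds is that a PAC code obtains an exponentially small error probability from SCL decoding, with a mean list size tending to one, while its second-order coefficient under SC decoding stays arbitrarily close to the optimal one.

\section{Conclusion}
\label{sec:conclusion}
At a fixed rate below the symmetric capacity, we have determined the best error exponent of precoded polar codes under successive decoding, up to a constant factor and uniformly in the list size.
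The rate-dependent bound of~\cite{TM} is the case of list size one, and its Gaussian term is one marginal of a Brownian motion that governs all the list sizes $L_n(s)$ together.

The constants $\kappa_1$ and $\kappa_2$ given by our proof are far apart, so the results do not quantify the gain from a fixed small list.
Finding the sharp constant as $L\to\infty$ remains open.

\end{document}
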